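# How patch complexity grows with the number of integer assignments in convex mixed-integer problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The patch complexity of a multicriteria convex mixed-integer problem is the least number of simplices, each with a fixed assignment of the integer variables, that approximate the Pareto frontier to accuracy $\varepsilon$. We ask how it depends on the number $S$ of feasible assignments. The number $K$ of criteria is fixed, and each assignment has a compact image in the unit cube. Treating the assignments separately gives the order $S\varepsilon^{-(K-1)/2}$.

We show that the factor $S$ can always be replaced by $S^{1-1/K}$, both for the $\varepsilon$-indicator and for the difference volume. For each fixed problem, the factor $\sqrt S$ suffices in the limit $\varepsilon\to0$. As a bound that is uniform over all problems, however, this square-root law holds only for $K=2$. For $K\ge3$ and $\varepsilon$ below a small multiple of $1/S$, the worst-case factor is at least of order $S^{1-2/(K+2)-\zeta}$ for the $\varepsilon$-indicator, for every $\zeta>0$. For the difference volume it is at least of order $\sqrt S(\log S)^{1/4}$. The hard instances come from totally real number fields and from Nikodym sets. The exact exponent for $K\ge3$ remains open.

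**KEYWORDS**
Multicriteria optimization, mixed-integer programming, patch complexity, approximation of convex bodies

**AMS CLASSIFICATION**
90C29, 90C11, 52A27, 52C10

## 1. Motivation and Concepts

Fixing the integer variables of a multicriteria convex mixed-integer program leaves a continuous convex problem. Its image in objective space is a convex set, called a *slice*. Solutions can be interpolated within a slice, but in general not between slices. Diessel [1] built a complexity measure on this fact. A *patch* interpolates between solutions of one slice, and the *patch complexity* is the least number of patches that approximate the Pareto frontier to a given accuracy. He bounded the number of iterations of a bicriteria algorithm in terms of this quantity. He left open what governs its growth, and how it behaves for more criteria.

Two extreme cases are classical. With $K$ criteria and a single slice, the order $\varepsilon^{-(K-1)/2}$ suffices. With arbitrarily many slices, interpolation may be useless and the order is $\varepsilon^{-(K-1)}$. Models with many continuous and few discrete variables lie in between. This leads to our question:

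> *By what factor can the patch complexity of a problem with $S$ slices exceed the convex bound $\varepsilon^{-(K-1)/2}$?*

There is a natural guess. The cost of approximating a piece of a convex surface is at most proportional to the square root of its area. If $S$ slices share a frontier of bounded area, these square roots sum to $O(\sqrt S)$. We call the resulting bound $O(\sqrt S\,\varepsilon^{-(K-1)/2})$, with a constant depending only on $K$, the *square-root law*. We show that the factor is indeed always sublinear, but that the square-root law is false for three or more criteria.

### 1.1. Related work

Papadimitriou and Yannakakis [2] introduced the grid argument behind the bound $\varepsilon^{-(K-1)}$. For a single convex body, Dudley [3] and Bronshteyn and Ivanov [4] obtained $O(\varepsilon^{-(K-1)/2})$ facets and vertices, respectively. The same order holds for the total number of faces [5]. Lammel, Küfer and Süss [6] approximate mixed-integer frontiers with any number of criteria by sandwiching the slices and discarding dominated parts. We are not aware of an earlier published bound that attains the convex rate in $\varepsilon$ with a factor sublinear in $S$.

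**Area-sensitive approximation.** The closest result to our upper bound is due to Arya, da Fonseca and Mount [7]. A convex body of width at least $\varepsilon$ in every direction can be approximated with $O(\sqrt{\text{area}}\;\varepsilon^{-(K-1)/2})$ facets. Our Lemma 3.1 is a local version for inscribed simplices. It follows their idea of balancing primal against dual volume, with Dikin ellipsoids in place of Macbeath regions.

**Points with private lines.** Suppose that $m$ points of the unit square each lie on a line that stays at distance at least $\delta$ from the other points. Cohen, Pohoata and Zakharov [8] proved $m\le\delta^{-3/2-o(1)}$. After constructions in [9,10], Pohoata [11] showed that this exponent is sharp, using tangents to parabolas and trace-zero integers of totally real fields. Our polynomial lower bound adapts his construction. Our bound for the difference volume uses a finite form of Nikodym's phenomenon [12], obtained from a variant of the line family of Keich [13].

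### 1.2. Motivation for our approach

**Why bounds for one convex body do not suffice.** The area that matters in an area-sensitive bound is the area spanned by the simplices. This can be much larger than the area on which the slice is nondominated. If many slices run close to the frontier, the spanned areas overlap and their sum can be of order $S$.

**How overlap is treated here.** The two sides of our result come from two kinds of overlap.

- Where slices have moderate curvature, they can replace each other. These parts can be approximated together, at a cost that depends on the curvature but not on the number of slices.
- Thin ridges in different directions cannot replace each other. They may overlap many times while each keeps some points of the frontier for itself. This requires a frontier of dimension at least two.

### 1.3. Results and Organization of this paper

Section 2 defines the problem class and the two quality measures. Section 3 proves the upper bound $O(S^{1-1/K}\varepsilon^{-(K-1)/2})$ for all $S$ and all $\varepsilon\le1$. It also shows that every fixed problem obeys the square-root law in the limit $\varepsilon\to0$. Section 4 reduces lower bounds to coloured configurations in $\mathbb R^{K-1}$, the two main ones being constructed in the appendices.

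Main theorem 4.1 collects the resulting bounds on the worst-case factor in front of $\varepsilon^{-(K-1)/2}$. They hold up to constants, for any $\zeta>0$ and for $\varepsilon\le c/S$ with $c=c(K,\zeta)>0$.

| Criteria | Measure | Lower bound | Upper bound |
|---|---|---|---|
| $K=2$ | both | $\sqrt S$ | $\sqrt S$ |
| $K\ge3$ | $\varepsilon$-indicator | $S^{1-2/(K+2)-\zeta}$ | $S^{1-1/K}$ |
| $K\ge3$ | difference volume | $\sqrt S(\log S)^{1/4}$ | $S^{1-1/K}$ |

## 2. The complexity of approximating unions of slices

Throughout, $K\ge2$ and $n=K-1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B(x,r)$ for an open ball.

### 2.1. Problems and patches

We minimize an affine map $f$ with $K$ components over a set $X\subseteq\mathbb R^k\times\mathbb Z^m$ that is convex for each fixed integer assignment $d$. The slice of $d$ is $Z_d=\{f(y,d):(y,d)\in X\}$, and $Z=\bigcup_dZ_d$. For $Y\subseteq\mathbb R^K$ let $Y^\uparrow=Y+\mathbb R^K_{\ge0}$.

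**Assumption 2.1** (Slices and scaling). There are between $1$ and $S$ nonempty slices. Each is compact and contained in $[0,1]^K$.

Every family of at most $S$ nonempty compact convex subsets of $[0,1]^K$ arises from such a problem. We therefore identify a problem with its family of slices.

**Definition 2.1** (Patches). A *patch* is the convex hull of finitely many *base points* that lie in $Z_d^\uparrow$ for one assignment $d$. It is a *simplex patch* if it has at most $K$ base points. An *approximation* $A$ is a finite union of patches.

For $K=2$, simplex patches are the segment patches of [1].

### 2.2. Quality measures and patch complexity

Let $\mathbf 1=(1,\dots,1)$. As in [1], the $\varepsilon$-indicator and the difference volume are
$$
\varepsilon_{\rm ind}(Z,A)=\min\{\varepsilon\ge0:Z+\varepsilon\mathbf 1\subseteq A^\uparrow\},\qquad
\delta_{\rm vol}(Z,A)=\big|(Z^\uparrow\setminus A^\uparrow)\cap[0,1]^K\big|.
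$$

**Definition 2.2** (Patch complexity). The numbers $N_{\rm ind}(Z,\varepsilon)$ and $N_{\rm vol}(Z,\varepsilon)$ are the least numbers of simplex patches in an approximation whose respective measure is at most $\varepsilon$. Their suprema over all problems satisfying Assumption 2.1 are $N^*_{\rm ind}(S,\varepsilon)$ and $N^*_{\rm vol}(S,\varepsilon)$.

### 2.3. Height functions

We identify $\mathbf 1^\perp$ isometrically with $\mathbb R^n$ and write $(x,t)$ for the point $x+t\mathbf 1$. The closed ball $\Omega\subseteq\mathbb R^n$ of radius $\sqrt K$ around the origin contains the projection of the unit cube. For nonempty compact $Y$, the set $Y^\uparrow$ is the epigraph of
$$
h_Y(x)=\min_{y\in Y}\max_i\,(y_i-x_i),
$$
where $x_i$ are the coordinates of $x$ in $\mathbb R^K$. This *height function* is $1$-Lipschitz, and it is convex if $Y$ is convex. With $h_d=h_{Z_d}$ we have $h_Z=\min_dh_d$.

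**Proposition 2.1** (Approximation in terms of heights).

(a) We have $\varepsilon_{\rm ind}(Z,A)\le\varepsilon$ if and only if $h_A\le h_Z+\varepsilon$ on $\Omega$. In this case $\delta_{\rm vol}(Z,A)\le C\varepsilon$.

(b) If $\ell$ is affine and $h_d\le\ell$ on a simplex $T\subseteq\mathbb R^n$, then some simplex patch $P$ of the slice $d$ satisfies $h_P\le\ell$ on $T$.

*Proof.* The equivalence in (a) restates the inclusion $Z+\varepsilon\mathbf 1\subseteq A^\uparrow$. The volume bound follows by integrating over $\Omega$, as the volume element is $\sqrt K\,dx\,dt$. For (b), take the base points $(v,h_d(v))$ at the vertices $v$ of $T$. ∎

## 3. A sublinear upper bound

We measure curvature by the second difference
$$
\Delta h(x,v)=h(x+v)+h(x-v)-2h(x).
$$
If $h$ is convex and $p$ is a subgradient at $x$, then
$$
0\le h(x+v)-h(x)-p\cdot v\le\Delta h(x,v).\tag{1}
$$
The strongly curved part of each slice has small area and will be approximated separately. The remaining parts of all slices will be approximated together.

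### 3.1. Ingredients for the analysis: local approximation and curvature

**Lemma 3.1** (Local area-sensitive approximation). *Let $h=h_d$ and $0<\varepsilon\le1$. There are ellipsoids $E(x)$, $x\in\mathbb R^n$, centred at the origin and contained in the closed ball of radius $\sqrt\varepsilon$, with the following properties.*

*(a) $\Delta h(x,v)\le C\varepsilon$ for all $v\in E(x)$.*

*(b) Let $W\subseteq\Omega$, and let $W^+$ be a measurable set containing $x+E(x)$ for all $x\in W$. Then there are at most $C|W^+|^{1/2}\varepsilon^{-n/2}$ simplex patches whose union has height at most $h+C\varepsilon$ on $W$.*

*Proof.* The set $Z_d^\uparrow$ is closed and convex, has interior points and contains no line. By [14, Theorem 2.5.1] it has a $\nu$-self-concordant barrier $\Phi$ with $\nu\le C$. We use the following standard facts [15, Sections 4.1 and 4.2]. The function $\Phi$ is $C^3$ on the interior, has positive definite Hessian and tends to infinity at the boundary. At each interior point $z$:

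- **(B1)** $|D^3\Phi[w,w,w]|\le2\,(D^2\Phi[w,w])^{3/2}$ for all $w$.
- **(B2)** If $D^2\Phi[w,w]\le1$, then $z\pm w\in Z_d^\uparrow$.
- **(B3)** $D\Phi[z'-z]\le\nu$ for all $z'\in Z_d^\uparrow$.

Moreover, if a function $\psi$ on $\mathbb R^n$ with positive definite Hessian satisfies (B1), then the norms $\|v\|_x=(D^2\psi(x)[v,v])^{1/2}$ satisfy
$$
\tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x\qquad\text{whenever }\|y-x\|_x\le\tfrac12.\tag{2}
$$

*The ellipsoids.* Define
$$
\psi(x)=\frac{|x|^2}{2\varepsilon}+\min_{t>h(x)}\Big(\frac t\varepsilon+\Phi(x,t)\Big).
$$
By (B3), $-\partial_t\Phi(x,t)\le\nu/(t-h(x))$. Hence the minimum is attained at a unique $t(x)\le h(x)+\nu\varepsilon$. This value is determined by $\partial_t\Phi=-1/\varepsilon$, so it is a $C^2$ function of $x$.

Fix $v$, and put $z(s)=(x+sv,\,t(x+sv))$ and $w=z'(0)$. The vector $z''(s)$ is a multiple of $(0,1)$. Differentiating the optimality condition gives $D^2\Phi[z'(s),(0,1)]=0$. All terms containing $z''$ therefore vanish when $\psi$ is differentiated, and
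$$
D^2\psi(x)[v,v]=\frac{|v|^2}\varepsilon+D^2\Phi[w,w],\qquad D^3\psi(x)[v,v,v]=D^3\Phi[w,w,w].
$$
Thus $\psi$ satisfies (B1), and (2) applies. Let $E(x)=\{v:\|v\|_x\le1\}$. For $v\in E(x)$ we have $|v|\le\sqrt\varepsilon$, and (B2) gives $z(0)\pm w\in Z_d^\uparrow$. It follows that $\Delta h(x,v)\le2(t(x)-h(x))\le2\nu\varepsilon$, which is (a).

*A bound on the total curvature.* Since $h$ is $1$-Lipschitz, each $(v,|v|)$ is a recession direction of $Z_d^\uparrow$. By (B3), $D\Phi[(v,|v|)]\le0$. Hence $|\nabla_x\Phi|\le1/\varepsilon$ at $(x,t(x))$, and $|\nabla\psi|\le C/\varepsilon$ on $2\Omega$. As $\nabla\psi$ is injective,
$$
\int_{2\Omega}\det D^2\psi=|\nabla\psi(2\Omega)|\le C\varepsilon^{-n}.\tag{3}
$$

*The covering.* Let $\lambda=1/(5n)$. By (2), the integral of $(\det D^2\psi)^{1/2}$ over $x+\lambda E(x)$ is at least $c$. Suppose that these sets are disjoint for $x_1,\dots,x_m\in W$. Then (3) and the Cauchy–Schwarz inequality give
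$$
m\le C\int_{W^+\cap2\Omega}(\det D^2\psi)^{1/2}\le C|W^+|^{1/2}\varepsilon^{-n/2}.
$$
Take such a family with $m$ maximal. For every $x\in W$, the set $x+\lambda E(x)$ meets some $x_i+\lambda E(x_i)$. Applying (2) twice at a common point gives $\|\cdot\|_{x_i}\le4\|\cdot\|_x$, and hence $\|x-x_i\|_{x_i}\le5\lambda=1/n$.

A regular simplex inscribed in a ball contains the concentric ball that is smaller by the factor $n$. So there are simplices $T_i$ with $x_i+E(x_i)/n\subseteq T_i\subseteq x_i+E(x_i)$, and they cover $W$. By (1) and (a), a supporting affine function $\ell_i$ of $h$ at $x_i$ satisfies $\ell_i\le h\le\ell_i+C\varepsilon$ on $T_i$. Proposition 2.1(b) provides the patches. ∎

Call $x$ a *$\kappa$-smooth* point of $h$ if $\Delta h(x,v)\le\kappa|v|^2$ for all $v$. These points form a closed set. The next proof is the classical argument of sliding paraboloids.

**Lemma 3.2** (Strong curvature is rare). *Let $h$ be convex and $1$-Lipschitz, and let $\kappa\ge1$. The points of $2\Omega$ that are not $\kappa$-smooth have measure at most $C/\kappa$.*

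*Proof.* Let $G$ be the set of $x\in2\Omega$ for which some vector $p$ satisfies
$$
h(y)\le h(x)+p\cdot(y-x)+\tfrac\kappa2|y-x|^2\qquad\text{for all }y.\tag{4}
$$
Such a $p=p(x)$ is the unique subgradient at $x$, so $|p|\le1$. The set $G$ is closed and consists of $\kappa$-smooth points.

Let $x,x'\in G$ have the vectors $p,p'$. Combining (4) at $y=x-(p-p')/\kappa$ with the subgradient inequality at $x'$ gives
$$
h(x')+p'\cdot(x-x')\le h(x)-|p-p'|^2/(2\kappa).
$$
Adding the symmetric inequality yields $(p-p')\cdot(x-x')\ge|p-p'|^2/\kappa$. Therefore $x\mapsto x-p(x)/\kappa$ is $1$-Lipschitz on $G$.

The image of this map contains every $y$ with $|y|\le2\sqrt K-1/\kappa$. Indeed, a maximizer $x$ of $h(x)-\frac\kappa2|x-y|^2$ satisfies (4) with $p=\kappa(x-y)$, and it lies in $2\Omega$ because $|p|\le1$. A $1$-Lipschitz map does not increase measure, so $|G|\ge|2\Omega|-C/\kappa$. ∎

### 3.2. Sharing patches between slices

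For each $x$, let $d(x)$ be the first assignment, in some fixed order, with $h_{d(x)}(x)=h_Z(x)$. Let $p(x)$ be a subgradient of $h_{d(x)}$ at $x$. The next lemma uses Dudley's idea [3] of discretizing position and slope together.

**Lemma 3.3** (Joint approximation). *Let $\kappa\ge1$ and $0<\varepsilon\le1$. Suppose that every $x\in W\subseteq\Omega$ satisfies*
$$
h_{d(x)}(y)\le h_Z(x)+p(x)\cdot(y-x)+2\kappa|y-x|^2+C\varepsilon\qquad\text{for all }y.\tag{5}
$$
*Then there are at most $C(\kappa/\varepsilon)^{n/2}$ simplex patches whose union has height at most $h_Z+C\varepsilon$ on $W$.*

*Proof.* Let $x,x'\in W$ have the subgradients $p,p'$. Since $h_Z\le h_d$ for all $d$, adding (5) for $(x,x')$ and for $(x',x)$ gives
$$
(p-p')\cdot(x-x')\le4\kappa|x-x'|^2+C\varepsilon .
$$
Put $\pi(x)=x-p(x)/(16\kappa)\in2\Omega$ and $r=\sqrt{\varepsilon/\kappa}\le1$. Expanding the square, we obtain
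$$
|\pi(x)-\pi(x')|^2\ge\frac{|x-x'|^2}2+\frac{|p-p'|^2}{256\kappa^2}-Cr^2 .
$$
Partition $2\Omega$ into at most $Cr^{-n}$ cells of diameter at most $r$, and group the points of $W$ by the cell containing $\pi(x)$. Within a group, $|x-x'|\le Cr$ and $|p-p'|\le C\kappa r$.

For each nonempty group choose a member $x$ and a simplex $T$ of diameter at most $Cr$ that contains the group. By (5) and Proposition 2.1(b), one simplex patch has height at most $h_Z(x)+p\cdot(x'-x)+C\varepsilon$ at every $x'\in T$. If $x'$ belongs to the group, then (5) for $x'$ gives $h_Z(x)\le h_Z(x')+p'\cdot(x-x')+C\varepsilon$. The height of the patch at $x'$ is therefore at most
$$
h_Z(x')+(p-p')\cdot(x'-x)+C\varepsilon\le h_Z(x')+C\varepsilon .\qquad∎
$$

**Theorem 3.1** (Sublinear growth). *For all $S\ge1$ and $0<\varepsilon\le1$, both $N^*_{\rm ind}(S,\varepsilon)$ and $N^*_{\rm vol}(S,\varepsilon)$ are at most*
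$$
C\,S^{1-1/K}\,\varepsilon^{-(K-1)/2}.
$$

*Proof.* Fix $\kappa\ge1$, and let $E_d(x)$ be the ellipsoids of Lemma 3.1 for the slice $d$. Call $x\in\Omega$ *sharp* if $x+E_{d(x)}(x)$ contains no $\kappa$-smooth point of $h_{d(x)}$.

For each $d$, apply Lemma 3.1(b) to the sharp points with $d(x)=d$. As $W^+$ take the points of $2\Omega$ that are not $\kappa$-smooth for $h_d$. By Lemma 3.2, this uses at most $CS\kappa^{-1/2}\varepsilon^{-n/2}$ patches in total.

Now suppose that $x$ is not sharp, and write $h=h_{d(x)}$. Then $x+u$ is $\kappa$-smooth for some $u\in E_{d(x)}(x)$. The point $x\pm v$ is the midpoint of $x+u\pm2v$ and $x-u$. Convexity and Lemma 3.1(a) give
$$
\Delta h(x,v)\le\tfrac12\Delta h(x+u,2v)+\Delta h(x,u)\le2\kappa|v|^2+C\varepsilon .
$$
By (1), condition (5) holds at $x$. So Lemma 3.3 applies to the points that are not sharp.

Altogether we obtain $h_A\le h_Z+C\varepsilon$ on $\Omega$ with at most
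$$
C\big(S\kappa^{-1/2}+\kappa^{n/2}\big)\,\varepsilon^{-n/2}
$$
patches. Choose $\kappa=S^{2/K}$, replace $\varepsilon$ by $\varepsilon/C$, and apply Proposition 2.1(a). ∎

### 3.3. The limit for a fixed problem

The guess from Section 1 becomes correct when $\varepsilon$ is allowed to be small in terms of the problem itself. No smoothness assumption is needed.

**Theorem 3.2** (Asymptotic square-root law). *For every problem satisfying Assumption 2.1, and for both measures,*
$$
\limsup_{\varepsilon\to0}\ \varepsilon^{(K-1)/2}N(Z,\varepsilon)\le C\sqrt S .
$$

*Proof.* By Alexandrov's theorem, all $h_d$ have second-order Taylor expansions at almost every point. If such a point is a density point of $\{h_d=h_{d'}\}$, then the expansions of $h_d$ and $h_{d'}$ agree. Hence for almost every $x$,
$$
h_{d(x)}(x+v)-h_Z(x+v)=o(|v|^2)\qquad(v\to0).
$$
By Egorov's theorem this holds uniformly on disjoint compact sets $G_d\subseteq\{x\in2\Omega:d(x)=d\}$ whose complement $V=2\Omega\setminus\bigcup_dG_d$ has measure at most $1/S$.

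Let $W_d$ be the set of points of $\Omega$ at distance at most $\sqrt\varepsilon$ from $G_d$. For small $\varepsilon$ we have $h_d\le h_Z+\varepsilon$ on $W_d$, and the closed $2\sqrt\varepsilon$-neighbourhoods $W_d^+$ of the sets $G_d$ are disjoint. Then $\sum_d|W_d^+|^{1/2}\le C\sqrt S$. So Lemma 3.1(b) handles all the sets $W_d$ with $C\sqrt S\varepsilon^{-n/2}$ patches.

Every remaining $x\in\Omega$ satisfies $x+E_d(x)\subseteq V$ for all $d$. Applying Lemma 3.1(b) to these points in every slice costs at most $CS|V|^{1/2}\varepsilon^{-n/2}\le C\sqrt S\varepsilon^{-n/2}$ patches. We conclude as in Theorem 3.1. ∎

## 4. Lower bounds

Our instances are convex hulls of subsets of a paraboloid. Under this lifting, familiar from Delaunay triangulations, an empty ball certifies that a slice stays away from the paraboloid.

### 4.1. From site systems to mixed-integer problems

**Definition 4.1** (Site system). A *site system* in $\mathbb R^n$ with $S$ colours, range $R\ge1$ and density $\rho$ is a locally finite family of nonempty compact sets, called *sites*. Each site has one of at most $S$ colours, and the following conditions hold.

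1. Distinct sites of the same colour have distance at least $2$.
2. Let $x$ be a point of a site and $d$ another colour. Then, for some $a\in[1/R,1]$, the ball $B(x,a)$ lies in an open slab of width at least $2/a$ that meets no site of colour $d$.
3. For every $L\ge R$, the cube $[-L,L]^n$ contains at least $\rho L^n$ sites.

The system is *$\eta$-solid* if every site has measure at least $\eta/\rho$.

**Lemma 4.1** (Transfer). *If a site system with parameters $S,R,\rho$ exists in $\mathbb R^n$, then*
$$
N^*_{\rm ind}(S,\varepsilon)\ge c\rho\,\varepsilon^{-n/2}\qquad\text{for }0<\varepsilon\le c/R^2 .
$$
*If the system is $\eta$-solid, the same holds for $N^*_{\rm vol}$, with $c$ depending also on $\eta$.*

*Proof.* Fix $L\ge R$ and keep the $N\ge\rho L^n$ sites contained in $[-L,L]^n$. The slab in condition 2 contains a ball $B(y,r)$ with $r=1/a$ and $|x-y|\le1/a-a$. This ball misses the colour $d$ and satisfies $r^2-|x-y|^2\ge2-a^2\ge1$.

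Scale everything by $s=1/(2K^2L)$. All points of the sites and all centres $y$ now have norm at most $1/(2K)$. Let $q(x)=\frac12+|x|^2$ and define
$$
Z_d=\operatorname{conv}\{(x,q(x)):x\text{ lies in a site of colour }d\}.
$$
For $x$ in a site, the points $(x,t)$ with $q(x)\le t\le q(x)+s^2$ lie in $[0,1]^K$. In particular, Assumption 2.1 holds.

*Empty balls.* Let $|y|\le1/(2K)$. Let $Y$ be a compact set all of whose points $(v,t)$ satisfy $t\ge q(v)$ and $|v-y|\ge r$. Then
$$
h_{\operatorname{conv}Y}(x)\ge q(x)+r^2-|x-y|^2\qquad\text{for all }x.\tag{6}
$$
Indeed, the right side is affine in $x$, with gradient $2y$ of norm at most $1/K$. Each unit coordinate vector of $\mathbb R^K$ has the form $(v,1/K)$ with $|v|\le1$. The epigraph of the right side is therefore a halfspace that is closed under adding $\mathbb R^K_{\ge0}$, and it contains $Y$.

*Counting base points.* Let $A$ be an approximation. Replacing each base point by a point of its slice that dominates it only improves $A$. So we may assume that all base points $(v,t)$ satisfy $t\ge q(v)$. A base point of a patch of the slice $d$ *serves* a site of colour $d$ if $v$ has distance less than $s$ from that site. By condition 1, it serves at most one site.

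Let $x$ lie in a site that is not served. Patches of the same colour have height at least $q(x)+s^2$ at $x$, by (6) with $y=x$ and $r=s$. All other slices have at least this height too, by (6) with the balls obtained from condition 2. Since $h_Z(x)\le q(x)$, we get
$$
h_A(x)\ge q(x)+s^2\ge h_Z(x)+s^2 .
$$

Thus fewer than $N$ base points imply $\varepsilon_{\rm ind}(Z,A)\ge s^2$. The sites are pairwise disjoint. So in an $\eta$-solid system, at most $N/2$ base points imply
$$
\delta_{\rm vol}(Z,A)\ge\frac N2\cdot\frac{\eta s^n}\rho\cdot s^2\ge\frac{c\eta}{L^2}.
$$
In either case, choose $L$ to be a sufficiently small constant times $\varepsilon^{-1/2}$. The claim follows because a simplex patch has at most $K$ base points. ∎

### 4.2. Three families of site systems

**Products.** Given site systems in $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, take all products of two sites and colour them by the pair of colours. This is again a site system, since in condition 2 we can use the slab from a factor in which the colours differ. The numbers of colours, the densities and the values $\eta$ multiply. The range is the larger of the two ranges.

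The intervals $[3j,3j+1]$, $j\in\mathbb Z$, form a $c$-solid system in $\mathbb R$ with one colour, range $1$ and density $c$. We call it the *trivial system*.

**Lemma 4.2** (Grid systems). *For all $n\ge1$ and $S\ge1$ there is a $c$-solid site system in $\mathbb R^n$ with $S$ colours, range at most $\sqrt S$ and density at least $c\sqrt S$.*

*Proof.* For an integer $k\ge1$, give the interval $[2j/k,(2j+1)/k]$ the colour $j\bmod2k^2$. Distinct intervals have distance at least $1/k$. Intervals of equal colour have distance at least $2k$. This is a $\frac13$-solid system with range $k$ and density $k/3$. Take its $n$-fold product for the largest $k$ with $(2k^2)^n\le S$. If $S<2^n$, use a product of trivial systems. ∎

Grid systems match the square-root law. The next two lemmas, proved in Appendices A and B, show that it can be beaten for $n\ge2$.

**Lemma 4.3** (Arithmetic systems). *Let $K\ge3$ and $\zeta>0$. For every $S\ge1$ there is a site system in $\mathbb R^n$ with $S$ colours, range at most $C\sqrt S$ and density at least $cS^{K/(K+2)-\zeta}$. The constants depend on $K$ and $\zeta$.*

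**Lemma 4.4** (Nikodym systems). *Let $K\ge3$. For every $S\ge1$ there is a $c$-solid site system in $\mathbb R^n$ with $S$ colours, range at most $\sqrt S$ and density at least $c\sqrt S(\log S)^{1/4}$.*

### 4.3. Combining the bounds

Inserting Lemmas 4.2–4.4 into Lemma 4.1 and comparing with Theorem 3.1 gives our main result.

**Main theorem 4.1** (Growth of the patch complexity in $S$). *Let $K\ge2$ and $\zeta>0$. There are $c,C>0$, depending only on $K$ and $\zeta$, such that the following holds for all $S\ge1$ and $0<\varepsilon\le c/S$.*

*(a) If $K=2$, then for both measures*
$$
c\sqrt{S/\varepsilon}\le N^*(S,\varepsilon)\le C\sqrt{S/\varepsilon}.
$$

*(b) If $K\ge3$, then*
$$
c\,S^{1-2/(K+2)-\zeta}\le\varepsilon^{(K-1)/2}N^*_{\rm ind}(S,\varepsilon)\le C\,S^{1-1/K}.
$$

*(c) If $K\ge3$, then*
$$
c\,\sqrt S(\log S)^{1/4}\le\varepsilon^{(K-1)/2}N^*_{\rm vol}(S,\varepsilon)\le C\,S^{1-1/K}.
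$$

*In particular, for either measure the square-root law holds uniformly over all problems if and only if $K=2$.*

**Remark 4.1** (Sharpness). Let $\gamma_K$ be the infimum of all $\gamma$ with $N^*_{\rm ind}(S,\varepsilon)=O(S^\gamma\varepsilon^{-(K-1)/2})$. We have shown
$$
\frac1K\le1-\gamma_K\le\frac2{K+2}.
$$
The saving in the exponent over slice-by-slice approximation is thus determined within a factor of two for every $K$, and $\gamma_K\to1$. For three criteria, $3/5\le\gamma_3\le2/3$. There is no conflict with Theorem 3.2, because the hard instances depend on $\varepsilon$.

**Remark 4.2** (Robustness). The proof of Lemma 4.1 counts base points. The main theorem therefore also holds if patches may have any number of base points and the cost is their total number. The lower bounds also survive the normalization of [1], in which the ideal and nadir points are $0$ and $\mathbf 1$. To enforce it, add the $K$ one-point slices $\mathbf 1-e_i$. Over the sites, their heights are at least $3/4\ge q+s^2$, so they do not affect the proof.

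## 5. Conclusion and Future Work

Approximating the slices together always improves the worst-case bound by a power of their number. With $m$ binary variables and no other integer variables, the factor $2^m$ drops to $2^{m(1-1/K)}$. The smaller factor $2^{m/2}$ is valid for two criteria, and in the limit for each fixed problem. For three or more criteria it is not a valid worst-case guarantee for any method that returns patches.

We have not determined the exact growth for $K\ge3$. The following questions remain.

- Is $\gamma_K=K/(K+2)$? For $K=3$, our upper and lower bounds are analogous to the bounds $\delta^{-2}$ and $\delta^{-3/2}$ for points with private lines. The theorem of [8] does not apply directly, since a slice may pass above the frontier.
- Is the factor $S^{1/2+o(1)}$ sufficient for the difference volume? This would separate the two measures by a power of $S$.
- Can the bound of Theorem 3.1 be attained with a comparable number of mixed-integer optimizations when $K\ge3$?

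## Appendix A. Construction of site systems from number fields

We prove Lemma 4.3. The separation mechanism is that of Pohoata [11]: a positive trace shows that an algebraic integer is nonzero, and its norm then bounds it away from zero. We additionally need private points spread over the whole of each hyperplane. For this we leave one embedding out of the trace and let it range freely, as in Meyer's cut-and-project sets [16].

**The field.** Fix an integer $g\ge2/\zeta$ and a totally real number field of degree $g+1$. Regard its ring of integers $\mathcal O$ as a subset of $\mathbb R$, and let $\sigma_1,\dots,\sigma_g$ be the other embeddings. Constants in this appendix may depend on the field. Write
$$
\alpha^*=(\sigma_1\alpha,\dots,\sigma_g\alpha),\qquad\tau(\alpha)=\sigma_1\alpha+\dots+\sigma_g\alpha .
$$
For a vector $v$ over $\mathcal O$, we define $v^*$ componentwise, so that $\tau(v\cdot v)=|v^*|^2$. The norm of a nonzero $\alpha\in\mathcal O$ is a nonzero integer, and hence
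$$
|\alpha|\ge\|\alpha^*\|_\infty^{-g}.\tag{7}
$$
The points $(\alpha,\alpha^*)$ form a full lattice in $\mathbb R\times\mathbb R^g$. For each $(t,\mathbf t)\in\mathbb R\times\mathbb R^g$ we can therefore fix an element $[t,\mathbf t]\in\mathcal O$ whose lattice point lies within a constant distance $C_0$ of $(t,\mathbf t)$.

**Hyperplanes and sites.** Let $Q\ge2C_0+2$ be a large constant and $M\ge1$ an integer. Define
$$
\begin{aligned}
\mathcal U&=\{[Qj,0]:j\in\mathbb Z\}^{n-1},\\
\mathcal M&=\{[0,Q\mathbf j]:\mathbf j\in\{1,\dots,M\}^g\}^{n-1},\\
\mathcal B&=\{[Qj,Q\mathbf j]:j\in\mathbb Z,\ \mathbf j\in\mathbb Z^g,\ \|\mathbf j\|_\infty\le gM^2,\ \textstyle\sum_i\mathbf j_i=0\}.
\end{aligned}
$$
Distinct indices give distinct elements. For $m\in\mathcal M$ and $b\in\mathcal B$ let
$$
H_{m,b}=\{(x,y)\in\mathbb R^{n-1}\times\mathbb R:\ y=2m\cdot x-m\cdot m+b\}.
$$
The sites of $H_{m,b}$ are its points with $x=m+u$, $u\in\mathcal U$.

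**Separation.** Take such a site and a pair $(m',b')\ne(m,b)$. The vertical offset of the site from $H_{m',b'}$ is
$$
\beta=(u+m-m')\cdot(u+m-m')-u\cdot u+b-b'\in\mathcal O .
$$
If $m=m'$, then $\beta=b-b'\ne0$. Otherwise $|(m-m')^*|\ge Q-2C_0$, while $|u^*|\le C_0\sqrt n$ and $|\tau(b)|,|\tau(b')|\le C_0\sqrt g$. For $Q$ large enough, independently of $M$, it follows that
$$
\tau(\beta)=|(u+m-m')^*|^2-|u^*|^2+\tau(b)-\tau(b')>0 .
$$
So $\beta\ne0$ in both cases. Since $\|\beta^*\|_\infty\le CM^2$, inequality (7) gives $|\beta|\ge cM^{-2g}$.

The slopes $2m$ are bounded by a constant. Hence, with $w=cM^{-2g}\le1$, every site has distance at least $w$ from all hyperplanes other than its own. In particular, distinct hyperplanes with the same $m$ have distance at least $w$.

**Colours.** For each $m$, use a separate set of $\lceil2/w^2\rceil$ colours. Assign them cyclically to the hyperplanes $H_{m,b}$ in the order of $b$. Each site receives the colour of its hyperplane.

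The hyperplanes of one colour cut $\mathbb R^n$ into slabs of width at least $2/w$. This gives condition 2 of Definition 4.1 with $a=w$. Sites on the same hyperplane have distance at least $Q-2C_0\ge2$, so condition 1 holds too. The number of colours is at most
$$
CM^{g(n-1)}M^{4g}=CM^{g(K+2)}.
$$

**Density.** Let $L\ge C$. There are at least $cL^{n-1}$ vectors $u\in\mathcal U$ with $|u|\le cL$, and at least $cLM^{2(g-1)}$ elements $b\in\mathcal B$ with $|b|\le cL$. Together with the $M^{g(n-1)}$ choices of $m$, they give distinct sites in $[-L,L]^n$. The system therefore has density $cM^{gK-2}$ and range $CM^{2g}$.

For large $S$, take the largest $M$ with $CM^{g(K+2)}\le S$. The range is then at most $C\sqrt S$. The density is at least
$$
cS^{(K-2/g)/(K+2)}\ge cS^{K/(K+2)-\zeta}.
$$
For bounded $S$, a product of trivial systems suffices. ∎

## Appendix B. Construction of solid site systems from overlapping tubes

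We prove Lemma 4.4. By taking products with the trivial system, it suffices to treat $n=2$ and large $S$.

**Tubes with private cores.** For an integer $k\ge4$ put $J=k^2$, $w=2^{-J}/(8k)$ and $\xi_j=-1+2j/J$. For $e\in\{0,1\}^J$ consider the following variant of the lines of Keich [13]:
$$
\ell_e(x)=\sum_{j=1}^Je_j2^{-j}\Big(\frac1k-\xi_jx\Big).
$$
Their slopes lie in $[-1,1]$ and are multiples of $1/(J2^J)$. Define the *tube* $T_e$ and its *core* $P_e$ by
$$
T_e=\{(x,y):|x|<1,\ |y-\ell_e(x)|<3w\},\qquad
P_e=\{(x,y):0\le x\le\tfrac1{2k},\ |y-\ell_e(x)|\le w\}.
$$
All tubes lie in $(-2,2)^2$, and each core has area $w/k$.

For $0\le x\le1/(2k)$, the numbers $1/k-\xi_jx$ are at least $1/(2k)$ and nonincreasing in $j$. If $j$ is the first index at which $e$ and $e'$ differ, then
$$
|\ell_e(x)-\ell_{e'}(x)|\ge\Big(\frac1k-\xi_jx\Big)\Big(2^{-j}-\sum_{i=j+1}^J2^{-i}\Big)\ge\frac{2^{-J}}{2k}=4w .
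$$
Hence $P_e\cap T_{e'}=\emptyset$ for $e\ne e'$.

**The union of the tubes is small.** We claim that it has area at most $25/k^2$. The part with $|x|\le2/k$ has area at most $(4/k)\cdot2^J\cdot6w=3/k^2$.

For $2/k<|x|<1$, let $i$ be the first index with $\xi_i\ge1/(kx)$. Then $i-1<3J/4$, and $|1/k-\xi_jx|\le2(j-i+1)/J$ for $j\ge i$. The terms with $j\ge i$ therefore contribute at most $8\cdot2^{-i}/J$ in absolute value to $\ell_e(x)$. The section of the union at $x$ is thus covered by $2^{i-1}$ intervals of length $16\cdot2^{-i}/J+6w$. Their total length is at most
$$
\frac8J+\frac{2^{-J/4}}k\le\frac9{k^2}.
$$
Integrating over $x$ proves the claim.

**Filling the plane with cores.** Take $k^2$ copies of the configuration, translated independently and uniformly on the torus $\mathbb R^2/10\mathbb Z^2$. A given point of a core lies in a tube of another copy with probability at most $k^2\cdot25/(100k^2)=1/4$. By Markov's inequality, there are translations for which at least half of the $k^22^J$ cores keep at least half of their area outside the tubes of the other copies.

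Retain these uncovered parts and repeat them periodically in the plane. They are our sites. Each is compact, has area at least $w/(2k)$, and meets no tube other than its own.

**Colours.** Let $\Lambda$ be a positive multiple of $J2^J$. For a site whose tube has slope $\theta$, the orthogonal vectors
$$
10\Lambda\,(1,\theta)\qquad\text{and}\qquad10\Lambda w^{-1}(-\theta,1)
$$
span a sublattice of $10\mathbb Z^2$ of index at most $2\Lambda^2/w$. Colour the periodic copies of the site by the cosets of this sublattice, using separate colours for different sites of the torus. The number of colours is at most
$$
S_0=k^22^J\cdot2\Lambda^2/w=16k^34^J\Lambda^2 .
$$

Fix a colour. Use orthonormal coordinates along its two lattice vectors, with the origin at the centre of one of its tubes. The lattice vectors have lengths $\pi_1\ge10\Lambda$ and $\pi_2=\pi_1/w$. Put $w'=w/\sqrt{1+\theta^2}$. The sites of this colour lie in
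$$
\big([-\tfrac14,\tfrac14]+\pi_1\mathbb Z\big)\times\big([-w',w']+\pi_2\mathbb Z\big),
$$
one in each box. Their tubes cover
$$
\big((-\tfrac12,\tfrac12)+\pi_1\mathbb Z\big)\times\big((-3w',3w')+\pi_2\mathbb Z\big).
$$
A point $z$ of a site of another colour lies outside the latter product. Depending on which coordinate lies outside its factor, one of two cases occurs.

- The ball $B(z,1/4)$ lies in a slab of width at least $8\Lambda$ that is free of the fixed colour.
- The ball $B(z,w)$ lies in such a slab of width at least $2\Lambda/w$.

**Parameters.** Scale the plane by $\Lambda^{-1/2}$. Condition 2 of Definition 4.1 then holds with $a=1/(4\sqrt\Lambda)$ or $a=w/\sqrt\Lambda$. Sites of equal colour have distance at least $8\sqrt\Lambda\ge2$. We may take the range $R=\sqrt\Lambda/w\le\sqrt{S_0}$.

The period is now $10/\sqrt\Lambda<1/100$, and there are at least $k^22^J/2$ sites per period cell. So the system has density
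$$
\rho=c\,k^22^J\Lambda=\tfrac c4\sqrt{kS_0}.
$$
Each site has area at least $w/(2k\Lambda)=1/(16k^22^J\Lambda)$, so the system is $c$-solid.

For large $S$, choose $k=\lfloor\frac13\sqrt{\log_2S}\rfloor$. The smallest choice $\Lambda=J2^J$ gives $S_0=16k^716^J\le S$. The largest admissible $\Lambda$ with $S_0\le S$ then satisfies $S_0\ge S/4$. Hence $\rho\ge c\sqrt S(\log S)^{1/4}$. ∎
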